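# A Trade-off Between Security and Robustness in the Sensor Placement Game on Leader-Follower Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the attacker-detector game of Pirani, Nekouei, Sandberg and Johansson, a detector places $f$ sensors and an attacker then picks $f$ nodes. The value $J$ is the resulting $L_2$ gain from the attack to the sensors. We ask how large $J$ can be in a network whose $H_\infty$ disturbance gain is $\gamma$. For first-order consensus dynamics with nonnegative weights and $n$ followers, all reachable from the leader, we prove
$$J\le \frac{\pi}{\sqrt2}\,\frac{f}{n-f+1}\,\gamma .$$
On undirected networks the constant improves to $\sqrt2$. Both constants are optimal when $f\to\infty$ and $f/n\to0$. For $f=1$, the directed path with equal weights is the unique maximizer of $J/\gamma$ for every $n$. Randomizing the sensors raises the best possible ratio to order $\min\{1,f^2/n\}$. For second-order platoon dynamics on weighted undirected networks with $n\ge3f$, when all attack frequencies count, the best possible ratio has order $\sqrt{f/n}$.

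## I. Introduction

### A. Motivation

A monitored network should transmit an attack to its sensors, and it should attenuate disturbances. Both signals travel through the same dynamics, so these aims may compete.

Pirani, Nekouei, Sandberg and Johansson [1] measure security by the value of a sensor placement game. They show that a tree is at least as secure with two-way links as with one-way links. They also observe a conflict in platoons: security is highest with the leader at the head, whereas moving the leader improves robustness.

Could a better topology, or better weights, remove this conflict? The payoff concerns only a few entries of the transfer matrix. One might therefore hope to steer signals towards the sensors while keeping the overall gain small. This paper determines how far that is possible.

### B. Related Work

The game is studied on trees and platoons in [1]. Other placement games use the impact of a stealthy attack as the payoff [2], and [3] surveys the area. These works choose sensors for a given network, whereas we optimize over the network as well. A trade-off of a similar spirit, between controllability and fragility, is proved in [4].

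Two kinds of earlier bounds are closest to ours. For undirected networks, [5, Theorem 2] gives $\gamma\ge n/d_\ell$, where $d_\ell$ is the degree of the leader. Our undirected bound for one sensor and one attacked node is a short consequence of this (Remark 2). For arbitrary matrices, column selection theorems of Kashin–Tzafriri type [6], [7] and the barrier method [8], [9] find submatrices of small norm. The barrier method gives $J/\gamma=O(\sqrt{f/n})$, and we improve this to the optimal order $f/n$ for consensus networks.

Our proofs borrow three further tools:

- the divisible sandpile [10], whose continuous form, partial balayage, has recently been used to prove weak-type inequalities (see, e.g., [11]);
- truncation of potentials, as in [12];
- the count of fractional coordinates at a vertex of a linear program, as in [13].

### C. Contributions

We allow $k$ sensors and $f$ attacked nodes. The game of [1] has $k=f$. All weights are nonnegative, and every follower is reachable from the leader. The first three results concern first-order dynamics.

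- For $k=f=1$, the largest possible ratio $J/\gamma$ is $2\sin\frac{\pi}{4n+2}$. Only the directed path with equal weights attains it. Over undirected networks the supremum is $1/n$ (Theorem 1).
- For all budgets,
$$\frac J\gamma\le c\,\frac{\sqrt{k(k+f-1)}}{n-f+1},$$
with $c=\pi/2$ in general and $c=1$ for undirected networks. One linear program finds an attack that meets the bound (Theorem 2). When $k+f=o(n)$, weighted trees asymptotically reach at least $98.5\%$ of the bound. They reach all of it if, in addition, $k$ divides $f-1$ or $k=f\to\infty$ (Theorem 3).
- With randomized sensors, the best ratio has order $\min\{1,kf/n\}$ (Theorem 4).
- For second-order dynamics on weighted undirected networks with $n\ge3k$, and with the full $L_2$ gain as payoff, the best ratio has order $\sqrt{(k+f)/n}$ (Theorem 5).

**Remark 1.** The main step is a comparison with the directed path. If one sensor sees $m$ nodes with gain at least $\tau$, then $\gamma$ is at least $\tau$ times the disturbance gain of a directed path on $m$ followers (Lemma 2).

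### D. Notations and Definitions

The followers are numbered $1,\dots,n$, so $n$ does not count the leader. We write $\|\cdot\|$ for the Euclidean norm and for the largest singular value. The submatrix of $X$ with rows $D$ and columns $A$ is $X_{DA}$. The symbol $\le$ between arrays is entrywise, and $\preceq$ is the semidefinite order. Recall that $0\le X\le Y$ implies $\|X\|\le\|Y\|$. The all-ones vector is $\mathbf 1$, and $\mathbf e_i$ is a coordinate vector.

Let $M_m$ be the $m\times m$ matrix with ones on and below the diagonal and zeros above it, and put $\kappa_m=\|M_m\|$. For budgets $1\le k,f\le n$, we abbreviate
$$N=n-f+1,\qquad S=\sqrt{k(k+f-1)} .$$

### E. Organization of the Paper

Section II states the problem. Sections III and IV treat single and multiple attacks, and Section V treats platoons. Section VI concludes. The lemmas are proved in the Appendix.

## II. Problem Definition

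Follower $i$ gives weight $a_{ij}\ge0$ to follower $j\neq i$ and weight $b_i\ge0$ to the leader:
$$\dot x_i=\sum_{j}a_{ij}(x_j-x_i)+b_i(x_\ell-x_i)+w_i .$$
A positive weight is an edge directed into $i$, and we set $a_{ii}=0$. The network is *undirected* if $a_{ij}=a_{ji}$ for all $i,j$. The following holds throughout.

**Assumption 1.** There is a directed path from the leader to every follower.

The deviation from the nominal trajectory obeys $\dot x=-L_gx+w$. The grounded Laplacian $L_g$ has diagonal entries $d_i=b_i+\sum_ja_{ij}$ and off-diagonal entries $-a_{ij}$. In particular,
$$L_g\mathbf 1=b\ge0. \tag{1}$$

Under Assumption 1, $-L_g$ is Hurwitz and $e^{-L_gt}\ge0$. Hence $G=L_g^{-1}$ is nonnegative, and it dominates $(\mathrm i\omega I+L_g)^{-1}$ entrywise in absolute value. The $L_2$ gain from inputs at $A$ to sensors at $D$ is therefore $\|G_{DA}\|$.

> **Security-Robustness Problem.** The security level is the Stackelberg value of the attacker-detector game, with the detector moving first. The disturbance gain is the $H_\infty$ norm from all inputs to all states:
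> $$J_{k,f}=\max_{|D|=k}\ \min_{|A|=f}\|G_{DA}\|,\qquad \gamma=\|G\| .$$
> Find the supremum $\rho(n,k,f)$ of $J_{k,f}/\gamma$ over all networks with $n$ followers, and its supremum $\rho_u(n,k,f)$ over undirected networks.

Multiplying all weights by a constant divides $J_{k,f}$ and $\gamma$ by that constant. Their ratio thus compares networks at equal disturbance gain.

With unit weights and the leader at one end, the directed path has $G=M_n$. The undirected path has $G=M_nM_n^T=[\min(i,j)]$. We need the following standard formula.

**Lemma 1.** For every $m\ge1$,
$$\kappa_m=\frac1{2\sin\frac{\pi}{4m+2}},\qquad \frac{2m+1}{\pi}\le\kappa_m\le\frac{2m+2}{\pi}.$$

## III. Trade-off Analysis of the Attacker-Detector Game: Single Attack

### A. Comparison with the Directed Path

For a probability vector $p$, the entry $[G^Tp]_j$ is the average gain from node $j$ to a sensor drawn from $p$. The next lemma limits the number of large entries.

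**Lemma 2.** Let $p$ be a probability vector on the followers, and let $\tau>0$. Suppose that $m\geq1$ entries of $G^Tp$ are at least $\tau$.

(i) There are a nonnegative $n\times m$ matrix $Q$, with all row and column sums at most $1$, and distinct followers $j_1,\dots,j_m$ such that
$$[G^TQ]_{j_r,t}\ge\tau\qquad(1\le t\le r\le m).$$
Consequently, $\gamma\ge\tau\kappa_m$.

(ii) If the network is undirected, then $\gamma\ge\tau m$.

### B. The Optimal Network: $k=f=1$

**Theorem 1.** For every $n\ge1$,
$$\rho(n,1,1)=2\sin\frac{\pi}{4n+2},\qquad \rho_u(n,1,1)=\frac1n .$$
A network attains $\rho(n,1,1)$ if and only if it is a directed path that starts at the leader and has equal weights.

*Proof.* Put $\tau=J_{1,1}$, which we may assume is positive. Some row $i$ of $G$ has all entries at least $\tau$. Lemma 2 with $p=\mathbf e_i$ and $m=n$ gives both upper bounds. The directed path with unit weights has $J_{1,1}=1$ and $\gamma=\kappa_n$, so it attains the first.

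For the second, join a hub to the leader with weight $1$, and join every other follower to the hub with weight $a$. Then
$$G=\mathbf 1\mathbf 1^T+a^{-1}\operatorname{diag}(0,1,\dots,1). \tag{2}$$
Thus $J_{1,1}\ge1$ and $\gamma\le n+1/a$. Let $a\to\infty$.

Now suppose that a network has $\gamma=\tau\kappa_n$. Take $Q$ from Lemma 2, and let $X$ be $G^TQ$ with its rows in the order $j_1,\dots,j_n$. Then $X\ge\tau M_n$.

By the Perron–Frobenius theorem, there are positive unit vectors $x,y$ with $M_nx=\kappa_ny$ and $M_n^Ty=\kappa_nx$. The entries of $x$ are distinct, because $\kappa_n(x_t-x_{t+1})=y_t>0$. We have
$$\gamma=\tau y^TM_nx\le y^TXx\le\gamma\|Qx\|,$$
and the Cauchy–Schwarz inequality gives
$$\|Qx\|^2\le\sum_i\Big(\sum_tQ_{it}\Big)\sum_tQ_{it}x_t^2\le\sum_tx_t^2\sum_iQ_{it}\le1 .$$

All these inequalities must be equalities. From the first display, $X=\tau M_n$. The three equalities in the second display show, in turn, that each row of $Q$ has at most one nonzero entry, that this entry is $1$, and that each column sums to $1$. So $Q$ is a permutation matrix, say with columns $\mathbf e_{i_1},\dots,\mathbf e_{i_n}$.

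It follows that $G_{i_t,j_r}$ equals $\tau$ for $t\le r$ and $0$ otherwise. The diagonal of $G$ is positive, since $d_jG_{jj}\ge[L_gG]_{jj}=1$. Hence $j_r\in\{i_1,\dots,i_r\}$, and induction gives $j_r=i_r$. In the order $j_n,\dots,j_1$ we obtain $G=\tau M_n$. This is the directed path with weights $1/\tau$. ∎

**Remark 2.** The undirected upper bound also follows from the estimate in [5]. By (1), $Gb=\mathbf 1$, so each row of $G$ has an entry at most $1/\mathbf 1^Tb$. The Rayleigh quotient of $\mathbf 1$ gives $1/\mathbf 1^Tb\le\gamma/n$. The directed path shows that this last step fails without symmetry.

**Example 1.** Positivity and stability alone do not force a ratio of order $1/n$. For $n\ge2$, let $E=\mathbf e_1(\mathbf 1-\mathbf e_1)^T/\sqrt{n-1}$, and replace $L_g$ by $I-E$. This system is positive and stable, but it violates the sign condition in (1). It has $G=I+E$, so $\gamma\le2$ while $J_{1,1}\ge1/\sqrt{n-1}$.

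## IV. Trade-off Analysis of the Attacker-Detector Game: Multiple Attacks

Put $\tau_*=\gamma/N$ if the network is undirected, and $\tau_*=\gamma/\kappa_N$ otherwise. Since $\kappa_N\le N$, we have $\tau_*\le\gamma/\kappa_N$ in both cases. Lemma 2 implies:

> **(P)** For every probability vector $p$, at least $f$ entries of $G^Tp$ are at most $\tau_*$.

Indeed, otherwise $N$ entries would exceed $\tau_*$. Taking $\tau$ to be the smallest of them would contradict the lemma.

### A. Upper Bound

The $f$ nodes in (P) depend on how the sensors are weighted. The attacker needs a single set that is good against all sensors at once. The following lemma provides it.

**Lemma 3.** Let $h_1,\dots,h_n\in\mathbb R^k$ be nonnegative, and let $\tau>0$. Suppose that, for every probability vector $p\in\mathbb R^k$, at least $f$ of the numbers $p^Th_j$ are at most $\tau$. Consider the linear program
$$\max\ \sum_jt_j\quad\text{subject to}\quad\sum_jt_j(\mathbf 1^Th_j)\,h_j\le S^2\tau^2\mathbf 1,\qquad 0\le t_j\le1. \tag{3}$$
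Every optimal vertex has at least $f$ coordinates equal to $1$. Any $f$ of the corresponding columns $h_j$ form a matrix of norm at most $S\tau$.

> **Algorithm 1: An attack with low visibility.**
>
> *Inputs:* the network, the sensor set $D$, and $f$.
>
> 1. Let $h_j$ be the $j$-th column of $G$, restricted to the rows in $D$.
> 2. Find an optimal vertex $t$ of (3) with $\tau=\tau_*$.
>
> *Output:* any $f$ nodes with $t_j=1$.

**Theorem 2.** For every network and all $1\le k,f\le n$,
$$J_{k,f}\le\frac{S}{\kappa_N}\,\gamma\le\frac\pi2\,\frac{\sqrt{k(k+f-1)}}{n-f+1}\,\gamma .$$
If the network is undirected, then
$$J_{k,f}\le\frac{\sqrt{k(k+f-1)}}{n-f+1}\,\gamma .$$
Against every set of $k$ sensors, the payoff of the attack in Algorithm 1 satisfies these bounds.

*Proof.* Property (P), applied to vectors supported on $D$, is the hypothesis of Lemma 3. The output $A$ therefore satisfies $\|G_{DA}\|\le S\tau_*$. Lemma 1 gives $\kappa_N\ge2N/\pi$. ∎

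For $k=f$ we have $S\le\sqrt2f$, which gives the bounds in the abstract. With fixed budgets, a fixed positive security level thus forces $\gamma$ to grow at least linearly in $n$. In the undirected case it also forces slow convergence, because the smallest eigenvalue of $L_g$ is $1/\gamma\le S/(NJ_{k,f})$.

### B. Trees That Approach the Bound

Write $k+f-1=r_1+\dots+r_k$ with positive integers that differ by at most one. Put $\sigma=\sum_i\sqrt{r_i}$.

**Theorem 3.** For all $1\le k,f\le n$, weighted trees give
$$\rho(n,k,f)\ge\frac\pi2\,\frac{\sigma}{n+2\sigma},\qquad \rho_u(n,k,f)\ge\frac{\sigma}{n+2\sigma}.$$
Here $\sigma\ge0.985\,S$, and $\sigma=S$ if $k$ divides $f-1$. If $f\to\infty$ and $f/n\to0$, then
$$\rho(n,f,f)\sim\frac{\pi}{\sqrt2}\,\frac fn,\qquad \rho_u(n,f,f)\sim\sqrt2\,\frac fn, \tag{4}$$
and unweighted trees attain both asymptotic values.

*Proof.* We attach disjoint branches to the leader, so that $G$ is block diagonal. In the directed case, a branch is a directed path and $c=\pi/2$. In the undirected case, a branch is the hub with leaves from (2) and $c=1$. With unit weights, the block of a branch with $m$ nodes has a row of ones. By Lemma 1 or (2), its norm is at most $(m+1)/c$.

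Take $k$ branches with sizes $1\le n_i\le\lceil n\sqrt{r_i}/\sigma\rceil$ that sum to $n$. This is possible because $k\le n$ and the upper limits sum to at least $n$. Give every edge of branch $i$ the weight $\sqrt{r_i}$. Then
$$\gamma\le\max_i\frac{n_i+1}{c\sqrt{r_i}}\le\frac{n/\sigma+2}{c}.$$

In each branch, place a sensor at a node whose row is constant on that branch. Since $\sum_i(r_i-1)=f-1$, every attack uses at least $r_i$ nodes of some branch $i$. The sensor of that branch then has $r_i$ entries equal to $1/\sqrt{r_i}$ in $G_{DA}$. Hence $J_{k,f}\ge1$, which proves the lower bounds.

If $k$ divides $f-1$, the $r_i$ are equal and $\sigma=S$. In general, all $\sqrt{r_i}$ lie in $[a,\sqrt2a]$, where $a$ is the smallest of them. Summing $(\sqrt{r_i}-a)(\sqrt2a-\sqrt{r_i})\ge0$ gives
$$(1+\sqrt2)a\sigma\ge(k+f-1)+\sqrt2a^2k\ge2^{5/4}aS .$$
The claim follows because $2^{5/4}/(1+\sqrt2)>0.985$.

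Finally, let $k=f\ge2$. Take $f-1$ unweighted branches, each with at most $\lceil n/(f-1)\rceil$ nodes. Put one sensor in each branch as before, and put the last sensor at any free node. Every attack uses two nodes of some branch, so
$$\frac{J_{f,f}}\gamma\ge\frac{c\sqrt2\,(f-1)}{n+2(f-1)}.$$
Together with Theorem 2, this proves (4). ∎

### C. Randomized Sensors

Suppose now that $D$ is random and that the attacker knows only its distribution. The value of the game in mixed strategies is
$$\bar J_{k,f}=\max_{\text{laws of }D}\ \min_{|A|=f}\ \mathbb E\|G_{DA}\| .$$

**Theorem 4.** Every network satisfies $\bar J_{k,f}\le\frac\pi2kf\gamma/N$, and every undirected network satisfies $\bar J_{k,f}\le kf\gamma/N$. The unweighted star centered at the leader has $\bar J_{k,f}/\gamma\ge1-e^{-kf/n}$. In both classes, the supremum of $\bar J_{k,f}/\gamma$ is therefore within absolute constant factors of $\min\{1,kf/n\}$.

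*Proof.* Put $p_i=\Pr(i\in D)/k$, and let $A$ consist of $f$ nodes given by (P). The norm of a nonnegative matrix is at most the sum of its entries, so
$$\mathbb E\|G_{DA}\|\le k\sum_{j\in A}[G^Tp]_j\le kf\tau_* .$$

The star has $G=I$, so its payoff is $1$ whenever $D$ meets $A$. A uniformly random $D$ misses $A$ with probability at most $(1-f/n)^k\le e^{-kf/n}$.

For the last claim, use $N\ge n/2$ when $f\le n/2$, and use $\bar J_{k,f}\le\gamma$ otherwise. ∎

For $k=f$, a ratio bounded away from zero thus requires a budget of order $n$ with fixed sensors. With random sensors on a suitable network, order $\sqrt n$ suffices.

## V. Application to Secure Platooning

In the platoon model of [1], let $\alpha>0$ be the position gain and $\beta>0$ the velocity gain. The transfer matrix from inputs to position errors is
$$T(s)=\big(s^2I+(\beta s+\alpha)L_g\big)^{-1}.$$

### A. Slowly Varying Attacks

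The platoon game in [1] uses $T(0)=G/\alpha$. Theorems 1–4 apply to it when robustness is also measured at zero frequency.

**Proposition 1.** Let $k=f$ and $n\ge2f-1$. For a path with unit weights and the leader at one end,
$$\frac{J_{f,f}}\gamma=\frac{\kappa_f}{\kappa_n}\quad\text{(directed)},\qquad \frac{J_{f,f}}\gamma=\frac{f\sqrt{(f+1)(2f+1)/6}}{\kappa_n^2}\quad\text{(undirected)}.$$

*Proof.* The optimal sets are those found in [1]. In both $M_n$ and $[\min(i,j)]$, the entries are nondecreasing in the row index, so the last $f$ rows are optimal.

The entries of $M_n$ are nonincreasing in the column index. The attacker therefore takes the last $f$ columns and obtains $M_f$.

In the undirected case the entries are nondecreasing in the column index, so the attacker takes the first $f$ columns. Each of the $f$ selected rows is then $(1,2,\dots,f)$. The two disturbance gains are $\kappa_n$ and $\kappa_n^2$. ∎

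**Remark 3.** For $1\ll f\ll n$, the two ratios are asymptotic to $f/n$ and $\frac{\pi^2}{4\sqrt3}(f/n)^2$. At equal weights, the undirected platoon is the more secure one [1]. At equal zero-frequency disturbance gain, the ranking is reversed by a factor of order $n/f$. The directed platoon is then asymptotically within a factor $\pi/\sqrt2$ of the best network. This comparison does not extend to the full $H_\infty$ norm of $T$, since predecessor following amplifies some frequencies exponentially in $n$ [14].

### B. Attacks at All Frequencies

For an undirected network, $T$ is stable. Define
$$J^\infty_{k,f}=\max_{|D|=k}\ \min_{|A|=f}\ \sup_\omega\|T(\mathrm i\omega)_{DA}\|,\qquad \Gamma=\sup_\omega\|T(\mathrm i\omega)\| .$$
The entries of $T(\mathrm i\omega)$ are complex, so Lemma 3 is unavailable. We use a one-sided form of the barrier argument of [8], [9] instead.

**Lemma 4.** Let $P_1,\dots,P_n$ be positive semidefinite $k\times k$ matrices with $\sum_jP_j\preceq I$. Some set $A$ of $f$ indices satisfies $\|\sum_{j\in A}P_j\|\le(\sqrt k+\sqrt f)^2/N$.

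**Theorem 5.** Fix $\alpha,\beta>0$. Every undirected network satisfies
$$J^\infty_{k,f}\le\frac{2(\sqrt k+\sqrt f)}{\sqrt{n-f+1}}\,\Gamma .$$
If $n\ge3k$, the supremum of $J^\infty_{k,f}/\Gamma$ over weighted undirected networks is at least $\frac12\sqrt{\max\{k,f\}/n}$. It is then within absolute constant factors of $\sqrt{(k+f)/n}$.

*Proof.* In an orthonormal eigenbasis of $L_g$, the matrix $T(s)$ is diagonal with entries
$$\phi_\lambda(s)=\frac1{s^2+\beta\lambda s+\alpha\lambda}.$$
Let $\lambda_1$ be the smallest eigenvalue. Evaluation at $\omega=0$ and $\omega=\sqrt{\alpha\lambda_1}$ gives
$$\Gamma^2\ge\max\Big\{\frac1{\alpha^2\lambda_1^2},\ \frac1{\alpha\beta^2\lambda_1^3}\Big\}. \tag{5}$$

*Upper bound.* Put $\theta=\min\{\beta\lambda_1/4,\ \alpha/(2\beta)\}$. For each eigenvalue $\lambda$, we have $\phi_\lambda(s-\theta)=1/(s^2+c_1s+c_0)$, where
$$c_1=\beta\lambda-2\theta\ge\frac{\beta\lambda}2,\qquad c_0=\theta^2-\beta\lambda\theta+\alpha\lambda\ge\frac{\alpha\lambda}2 .$$
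The impulse response of this shifted system has energy $1/(2c_0c_1)\le2/(\alpha\beta\lambda_1^2)$. Let $H(t)$ be the impulse response of $T$, which is real and symmetric. By (5),
$$\frac1{2\theta}\int_0^\infty e^{2\theta t}H(t)^2\,dt\preceq\frac{1}{\theta\alpha\beta\lambda_1^2}\,I\preceq4\Gamma^2I .$$

Fix $D$, and let $h_j(t)$ be the $j$-th column of $H(t)$ restricted to $D$. The matrices
$$P_j=\frac1{8\theta\Gamma^2}\int_0^\infty e^{2\theta t}h_j(t)h_j(t)^T\,dt$$
then satisfy $\sum_jP_j\preceq I$. For every $y\in\mathbb C^k$ and every $\omega$, the Cauchy–Schwarz inequality gives
$$\Big|\int_0^\infty e^{-\mathrm i\omega t}\,y^*h_j(t)\,dt\Big|^2\le4\Gamma^2\,y^*P_jy .$$
Summing over $j\in A$ yields $\|T(\mathrm i\omega)_{DA}\|^2\le4\Gamma^2\|\sum_{j\in A}P_j\|$ for all $\omega$. Now apply Lemma 4.

*Lower bound.* Split the followers into $k$ groups whose sizes differ by at most one. A group consists of a hub and $m$ other nodes, where $2\le m\le n/k$. Join each of these $m$ nodes to the hub with weight $1/m$ and to the leader with weight $1-1/m$. The corresponding block of $L_g$ is
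$$\begin{bmatrix}1&-\mathbf 1^T/m\\-\mathbf 1/m&I\end{bmatrix}.$$
Its smallest eigenvalue is $1-m^{-1/2}$. This eigenvalue is simple, with unit eigenvector $(1,m^{-1/2},\dots,m^{-1/2})/\sqrt2$.

Rescale the weights of each group so that its smallest eigenvalue is $\varepsilon$. Let $\Pi$ be the orthogonal projection onto the eigenspace of $L_g$ for $\varepsilon$. It does not depend on $\varepsilon$. In the row of a hub, every entry of $\Pi$ within the hub's group is at least $\frac12\sqrt{k/n}$.

When $\beta^2\lambda<2\alpha$, we have
$$\sup_\omega|\phi_\lambda(\mathrm i\omega)|=\frac1{\beta\lambda\sqrt{\alpha\lambda-\beta^2\lambda^2/4}} .$$
So $\Gamma\sim1/(\beta\sqrt\alpha\,\varepsilon^{3/2})$ as $\varepsilon\to0$. At $\omega=\sqrt{\alpha\varepsilon}$, the lowest modes equal $1/(\mathrm i\beta\sqrt\alpha\,\varepsilon^{3/2})$, and all other modes are $O(1/\varepsilon)$. Hence $\mathrm iT(\mathrm i\omega)/\Gamma\to\Pi$.

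Place the sensors at the hubs. Every attack contains at least $\lceil f/k\rceil$ nodes of one group, so
$$\liminf_{\varepsilon\to0}\frac{J^\infty_{k,f}}\Gamma\ge\frac12\sqrt{\frac{k\lceil f/k\rceil}n}\ge\frac12\sqrt{\frac{\max\{k,f\}}n}.$$

For the last claim, use $N\ge n/2$ when $f\le n/2$, and use $J^\infty_{k,f}\le\Gamma$ otherwise. ∎

## VI. Conclusion

The conflict between security and robustness observed in [1] holds in every first-order leader-follower network with nonnegative weights. With $f$ fixed sensors and $f$ attacked nodes, the game value is at most a fraction of order $f/n$ of the disturbance gain. For $1\ll f\ll n$, trees attain the optimal constants, and directed links improve on undirected ones by the factor $\pi/2$. Random sensors and second-order resonance both permit larger ratios.

Three questions remain open: the residual gap of $1.5\%$ for general budgets, the sharp constants for budgets proportional to $n$, and the analogue of Theorem 5 for directed networks.

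## Appendix

### A. Proof of Lemma 1

The inverse of the positive matrix $M_mM_m^T$ is the grounded Laplacian of the undirected path. Put $\vartheta=\pi/(2m+1)$. Since $\sin((m+1)\vartheta)=\sin(m\vartheta)$, the vector $(\sin j\vartheta)_{j=1}^m$ is an eigenvector of this Laplacian, with eigenvalue $4\sin^2(\vartheta/2)$. The vector is positive, so it is the Perron vector of $M_mM_m^T$. This gives the formula for $\kappa_m$.

For $0<x\le1$, we have $x\ge\sin x\ge x-x^3/6\ge x/(1+x/2)$. Taking $x=\vartheta/2$ gives
$$\frac{2m+1}\pi\le\kappa_m\le\frac{2m+1}\pi+\frac14\le\frac{2m+2}\pi .\qquad∎$$

### B. Proof of Lemma 2

Write $g=G^Tp$.

(i) We add $m$ copies of the mass distribution $p$, one at a time. Each node holds at most one unit and passes its excess to the nodes it listens to. The leader absorbs what it receives. The columns of $Q$ record where the successive copies settle.

*Step 1: settling.* We claim that for each $\mu\ge0$ there is $z\ge0$ such that $\nu=\mu-L_g^Tz$ satisfies
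$$\min(\mu,\mathbf 1)\le\nu\le\mathbf 1,\qquad \nu_j=1\ \text{ whenever }z_j>0 . \tag{6}$$
The closed set $\{z\ge0:\mu-L_g^Tz\le\mathbf 1\}$ contains $G^T\mu$. Choose a point of it that minimizes $\mathbf 1^Tz$. We have
$$\nu_j=\mu_j-d_jz_j+\sum_ia_{ij}z_i .$$
Suppose that $z_j>0$ and $\nu_j<1$. A small decrease of $z_j$ keeps $\nu_j<1$ and increases no other coordinate of $\nu$, which contradicts minimality. If $z_j=0$, then $\nu_j\ge\mu_j$. This proves (6).

*Step 2: the matrix $Q$.* Set $\nu^0=0$. For $t=1,\dots,m$, apply Step 1 to $\mu=\nu^{t-1}+p$, and call the results $z^t$ and $\nu^t$. By (6), $\nu^{t-1}\le\nu^t\le\mathbf 1$. Let the $t$-th column of $Q$ be
$$q^t=\nu^t-\nu^{t-1}=p-L_g^Tz^t\ge0 .$$
The row sums of $Q$ are the entries of $\nu^m$, so they are at most $1$. By (1), the $t$-th column sum is $1-b^Tz^t\le1$. Moreover,
$$G^Tq^t=g-z^t . \tag{7}$$

*Step 3: few nodes overflow.* Fix $r\le m$. Let $u=z^1+\dots+z^r$, and let $U_r$ be the support of $u$. Then $\nu^r=rp-L_g^Tu$. By (6) and monotonicity, $\nu^r$ equals $1$ on $U_r$. Summing over $U_r$ gives
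$$|U_r|=r\sum_{i\in U_r}p_i-\sum_{i\in U_r}u_i\Big(b_i+\sum_{j\notin U_r}a_{ij}\Big).$$
If $U_r$ is nonempty, Assumption 1 provides an edge entering it, so the subtracted sum is positive. In all cases, therefore, $|U_r|\le r-1$.

*Step 4: the triangular submatrix.* Fix $m$ nodes at which $g\ge\tau$. Choose $j_m,j_{m-1},\dots,j_1$ among them, in this order, so that they are distinct and $j_r\notin U_r$. This is possible because at most $(m-r)+(r-1)=m-1$ nodes are excluded at stage $r$.

For $t\le r$, the vector $z^t$ vanishes at $j_r$. By (7), $[G^TQ]_{j_r,t}=g_{j_r}\ge\tau$. Since $G^TQ\ge0$, these rows dominate $\tau M_m$. Finally, $\|Q\|\le1$ because all row and column sums are at most $1$. Hence
$$\gamma\ge\|G^TQ\|\ge\tau\kappa_m .$$

(ii) Let $v=\min(g,\tau\mathbf 1)$ and $u=g-v$. Both $v_i$ and $u_i$ are nonnegative, nondecreasing functions of $g_i$. By symmetry of the weights,
$$v^TL_gu=\sum_{i<j}a_{ij}(v_i-v_j)(u_i-u_j)+\sum_ib_iv_iu_i\ge0 .$$
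The smallest eigenvalue of $L_g$ is $1/\gamma$, and $L_gg=p$. Thus
$$\frac{m\tau^2}\gamma\le\frac{\|v\|^2}\gamma\le v^TL_gv\le v^TL_gg=v^Tp\le\tau .\qquad∎$$

### C. Proof of Lemma 3

Let $t$ be an optimal vertex of (3), and let $F=\{j:t_j=1\}$. There are only $k$ constraints besides the bounds on $t$, so at most $k$ coordinates lie strictly between $0$ and $1$. Suppose that $|F|\le f-1$. Then
$$\sum_jt_j<k+f-1 . \tag{8}$$

By linear programming duality, there are $y\in\mathbb R^k_{\ge0}$ and $\eta\in\mathbb R^n_{\ge0}$ with
$$(\mathbf 1^Th_j)(y^Th_j)+\eta_j\ge1\quad\text{for all }j,\qquad \sum_jt_j=S^2\tau^2\,\mathbf 1^Ty+\mathbf 1^T\eta .$$
Complementary slackness gives $\eta_j=0$ for $j\notin F$. Such an index exists, so $Y=\mathbf 1^Ty$ is positive.

Consider the probability vector $p=\frac12(\mathbf 1/k+y/Y)$. Since $|F|<f$, the hypothesis provides $j\notin F$ with $p^Th_j\le\tau$. The arithmetic-geometric mean inequality gives
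$$1\le(\mathbf 1^Th_j)(y^Th_j)=kY\cdot\frac{\mathbf 1^Th_j}k\cdot\frac{y^Th_j}Y\le kY(p^Th_j)^2\le kY\tau^2 .$$
Therefore $\sum_jt_j\ge S^2\tau^2Y\ge S^2/k=k+f-1$. This contradicts (8), so $|F|\ge f$.

For $A\subseteq F$, the matrix $K=\sum_{j\in A}h_jh_j^T$ is symmetric and nonnegative. By (3), $K\mathbf 1\le S^2\tau^2\mathbf 1$. Its largest eigenvalue is at most its largest row sum, so $\|K\|\le S^2\tau^2$. This is the squared norm of the matrix with columns $h_j$, $j\in A$. ∎

### D. Proof of Lemma 4

Put
$$\zeta=\frac{N\sqrt k}{\sqrt k+\sqrt f},\qquad\delta=\frac{\sqrt k+\sqrt f}{N\sqrt f},$$
so that $\zeta+1/\delta=N$. Start with $X=0$ and $u=k/\zeta$. In each of $f$ steps we add an unused $P_j$ to $X$ and increase $u$ by $\delta$, while preserving
$$X\prec uI,\qquad\operatorname{tr}(uI-X)^{-1}\le\zeta . \tag{9}$$

Suppose that (9) holds, and let $W=((u+\delta)I-X)^{-1}$. Comparing eigenvalues gives
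$$\operatorname{tr}W+\delta\operatorname{tr}W^2\le\operatorname{tr}(uI-X)^{-1}\le\zeta .$$
The nonnegative numbers
$$\operatorname{tr}(P_jW)+\frac{\operatorname{tr}(P_jW^2)}{\delta\operatorname{tr}W^2}$$
have sum at most $\zeta+1/\delta=N$. At least $N$ indices are unused, so for one of them the number is at most $1$.

For this index, put $\xi=\operatorname{tr}(P_jW)$. Then $\xi<1$, since the second term is positive unless $P_j=0$. The matrix $Z=W^{1/2}P_jW^{1/2}$ satisfies $0\preceq Z\preceq\xi I$. Hence $W^{-1}-P_j\succ0$ and $(I-Z)^{-1}\preceq I+Z/(1-\xi)$. It follows that
$$\operatorname{tr}(W^{-1}-P_j)^{-1}\le\operatorname{tr}W+\frac{\operatorname{tr}(P_jW^2)}{1-\xi}\le\operatorname{tr}W+\delta\operatorname{tr}W^2\le\zeta .$$
So (9) is preserved. After $f$ steps, $u=k/\zeta+f\delta=(\sqrt k+\sqrt f)^2/N$. ∎
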